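# The Size of the Smallest Monotone Decision Tree Is NEXP-Hard to Approximate within Any Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every monotone dataset can be classified by a monotone decision tree, and several algorithms construct such trees. We study how close an algorithm can come to the smallest one. Given an explicit table of examples and a number $s$ in binary, we show that it is NEXP-complete to decide whether a monotone tree with at most $s$ leaves fits the table. Without monotonicity the problem lies in NP. For every constant $c$ it is even NEXP-hard to distinguish $s$ leaves from more than $s^c$, with two classes and an unbounded number of Boolean attributes. Hence, unconditionally, no polynomial-time algorithm estimates the optimum within a polynomial. Unless EXP = NEXP, no deterministic exponential-time algorithm always builds a tree whose size is polynomial in the optimum.

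## 1 Introduction

In a monotone classification problem the attributes and the classes are ordered, and raising an attribute must never lower the class. Makino *et al.* [17] constructed decision trees with this property for two classes. Potharst, Bioch and Petter [19] gave two families of algorithms for any number of classes; see also the survey [20]. Their *local* algorithms pass a small dataset from each node to its children, and produce the minimal or the maximal extension of the data. Their *global* algorithms add labeled corner points to one shared dataset, and so choose an extension while the tree grows. In their experiments the global algorithms give the smaller trees. Both families leave the splitting rule almost free, so one may hope that better rules would give trees of nearly optimal size. In this paper we prove a worst-case limit on all such improvements.

As an example, consider Table 1, whose attributes form a $2\times2$ matrix. Each example of class 1 has a row of ones, and each example of class 0 has a column of zeros. An ordinary tree with four leaves fits these data, whereas a monotone tree needs six. For a $p\times p$ matrix there are $2p$ examples, and a monotone tree needs $\binom{2p}{p}$ leaves (Remark 2.1).

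| $z_{11}$ | $z_{12}$ | $z_{21}$ | $z_{22}$ | class |
|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 1 |
| 0 | 0 | 1 | 1 | 1 |
| 0 | 1 | 0 | 1 | 0 |
| 1 | 0 | 1 | 0 | 0 |

Table 1: The $2\times 2$ matrix dataset

So a monotone tree may have exponentially many branches that contain no example, and monotonicity ties the choices in these branches to each other. We show that these choices can encode any nondeterministic exponential-time computation: for every constant $c$ it is NEXP-hard to tell whether the optimum is at most $s$ or more than $s^c$. Here $s$ is written in binary and the number of attributes is part of the input. The examples are listed one by one, with no succinct encoding.

The hardness of optimizing ordinary decision trees goes back to Hyafil and Rivest [12]. Hardness of approximation was shown by Hancock *et al.* [11], Alekhnovich *et al.* [1], and Koch, Strassle and Tan [14, 15]. The closest results for monotone models that we know are those of Bshouty [6] on learning monotone classes, and of Cavalar *et al.* [7]. The latter show, under the randomized Exponential Time Hypothesis, that approximating within a polynomial the size of a monotone circuit for given examples takes quasi-polynomial time. All these results concern small classifiers and need unproved assumptions to exclude efficient algorithms. Ours concerns exponentially large trees, so it does not replace them. It determines the complexity of the general problem and gives a time lower bound without assumptions.

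The paper is arranged as follows. Section 2 contains the definitions and the results we quote. Section 3 turns a two-prover game into a problem about intersecting lists. Section 4 turns that problem into a dataset and proves the main theorem. Section 5 draws the consequences for local algorithms, global algorithms and the repair of non-monotone trees. Section 6 concludes.

## 2 Monotone Trees and Their Size

### 2.1 Datasets and Extensions

Unless stated otherwise, the input space is $\{0,1\}^n$ with the coordinatewise order, and the classes are $0<1$. We write $[k]=\{1,\dots,k\}$, and logarithms have base 2.

**Definition 1** A *monotone dataset* is a pair $\mathcal D=(D,\lambda)$, where $D\subseteq\{0,1\}^n$ and $\lambda:D\to\{0,1\}$ preserves the order. Its *length* is $\|\mathcal D\|=n|D|$. A *monotone extension* is a monotone function on $\{0,1\}^n$ that agrees with $\lambda$ on $D$.

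**Definition 2** A *monotone tree for* $\mathcal D$ is a decision tree that computes a monotone extension of $\mathcal D$. The least number of leaves of such a tree is $\operatorname{mt}(\mathcal D)$.

Each node tests one attribute, and no path tests an attribute twice. For Boolean attributes the binary and the $n$-ary trees of [19] coincide. If some functions have trees with $s_1,\dots,s_k$ leaves, then any Boolean combination of them has a tree with at most $s_1\cdots s_k$ leaves: evaluate them in turn and omit repeated tests.

### 2.2 Staircases

**Definition 3** Let $z$ be a Boolean $p\times p$ matrix and let $R,C\subseteq[p]$. The *staircase* $\operatorname{st}_{R,C}(z)$ equals 1 if there is a nondecreasing map $\psi:C\to R$ with $z_{\psi(j),j}=1$ for all $j\in C$. Otherwise it equals 0.

**Lemma 1**

(i) *$\operatorname{st}_{R,C}(z)$ is nondecreasing in $z$ and in $R$, and nonincreasing in $C$.*

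(ii) *It equals 1 if a row in $R$ consists of ones, and 0 if a column in $C$ consists of zeros.*

(iii) *It has a decision tree with at most $\binom{|R|+|C|}{|R|}$ leaves.*

**Proof:** Parts (i) and (ii) are immediate from the definition. For (iii) we use the familiar saddleback walk. Test the entry in the first remaining row of $R$ and the first remaining column of $C$. Delete the row if the entry is 0, and the column if it is 1. Answer 1 when no columns remain, and 0 when columns remain but no rows. This assigns to each column the least possible value of $\psi$, so the answer is correct. The number of leaves obeys Pascal's recurrence. □

**Remark 2.1** For the $p\times p$ version of Table 1 the full staircase is optimal. The least point of a leaf of class 1 lies below no example of class 0, so it has a one in every column. Hence the path to that leaf has at least $p$ answers 1. Dually, the path to a leaf of class 0 has at least $p$ answers 0. There are $\binom{2p}p$ answer sequences that stop as soon as one answer has occurred $p$ times, and they lead to disjoint subtrees.

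### 2.3 Games and Locally Checkable Encodings

We use three known results. The first is a standard form of the PCP theorem for NEXP.

**Fact 1** *Let $L\in\mathrm{NEXP}$ and $\varepsilon>0$. There are finite nonempty sets $A,B$, maps $\pi_1,\dots,\pi_\Delta:A\to B$, and a polynomial-time algorithm that turns a word $w$ into circuits $\nu_1,\dots,\nu_\Delta:\{0,1\}^\ell\to\{0,1\}^\ell$ with the following property. Let $\operatorname{val}(w)$ be the maximum, over $a^*:\{0,1\}^\ell\to A$ and $b^*:\{0,1\}^\ell\to B$, of the fraction of pairs $(u,d)\in\{0,1\}^\ell\times[\Delta]$ with*

$$\pi_d(a^*(u))=b^*(\nu_d(u)). \tag{1}$$

*Then $\operatorname{val}(w)=1$ for $w\in L$, and $\operatorname{val}(w)\le\varepsilon$ for $w\notin L$.*

Since we need $\pi_d$ to be independent of $u$, we recall the derivation. The language $L$ has a nonadaptive polynomial-time verifier that reads a constant number $q$ of distinct proof bits, with completeness 1 and soundness $1/2$ ([3, 4]; see [2, Chapter 11] and [18]). To each random string and each pattern of $q$ answers, attach a clause. If the verifier rejects the pattern, this is the clause that forbids it. Otherwise it is the disjunction of $q$ fixed dummy variables. For $w\in L$ all clauses can be satisfied. For $w\notin L$ every assignment violates a fraction at least $2^{-q-1}$ of them.

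Give one prover the index of a random clause $l_1\vee\dots\vee l_q$; it answers with a nonzero vector in $\{0,1\}^q$. Give the other prover a random one of the $2q$ literals $l_i,\neg l_i$. Its answer must be coordinate $i$ of that vector for $l_i$, and the complement for $\neg l_i$. This game has value 1 for $w\in L$, and at most $1-2^{-q-1}/(2q)$ otherwise. By Raz's theorem [21], parallel repetition lowers the latter value exponentially, at a rate depending only on $q$. A constant number of repetitions, with the questions padded to a common length, gives Fact 1.

**Fact 2** (Assignment testers, or PCPs of proximity [5, 8, 9].) *For every $\delta'>0$ there is a polynomial-time algorithm that turns a circuit $\Phi$ with input $\xi$ into a list of constraints, each on $O(1)$ bits of $\xi$ and of an auxiliary string $\zeta$, such that:*

(i) *if $\Phi(\xi)=1$, then some $\zeta$ satisfies all constraints;*

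(ii) *if $(\xi,\zeta)$ satisfies at least half of the constraints, then $\xi$ is within relative Hamming distance $\delta'$ of a string accepted by $\Phi$.*

**Fact 3** (Justesen [13].) *There are a constant $\delta_0>0$ and polynomial-time constructible linear codes $E:\{0,1\}^\ell\to\{0,1\}^k$ of relative distance at least $\delta_0$.*

## 3 Construction of Hard Datasets: Lists

Fix $L\in\mathrm{NEXP}$ and an integer $c\ge1$. Put

$$\kappa=44c,\qquad \beta=8\kappa,\qquad \varepsilon=\frac1{5\beta^2},$$

and apply Fact 1. From now on a *constant* may depend on $L$ and $c$, but not on $w$.

The use of a set and its complement below comes from the set cover reduction of Lund and Yannakakis [16]. The comparison of many provers at once follows Feige [10].

### 3.1 Types and Boards

Let $M=2^{|B|+2}4^\beta$. A *plan* is a sequence $\theta=(d_m(\theta),Q_m(\theta))_{m\in[M]}$ with $d_m(\theta)\in[\Delta]$ and $Q_m(\theta)\subseteq B$. Let $\Theta$ be the set of all plans, and put

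$$W=\max\{M|A|,\ |\Theta||B|\}.$$

Choose a finite field $\mathbb F$ large enough to admit injections $(m,j)\mapsto\langle m,j\rangle$ from $[M]\times[W]$ and $(\theta,i)\mapsto\langle\theta,i\rangle$ from $\Theta\times[W]$.

**Definition 4** A *lower type* is a triple $\sigma=(m,j,g)\in[M]\times[W]\times\mathbb F$. An *upper type* is a quadruple $\tau=(\theta,i,g_0,g_1)\in\Theta\times[W]\times\mathbb F^2$. They are *adjacent* if

$$g=g_0+g_1\langle m,j\rangle+\langle\theta,i\rangle\langle m,j\rangle^2. \tag{2}$$

We write $d(\sigma,\tau)=d_m(\theta)$.

Next we introduce a set $\Gamma$ of symbols, called *boards*. In Section 4 each board will become a matrix of attributes. There is a board $\alpha_{i,m,a}$ for each $(i,m,a)\in[W]\times[M]\times A$, and a board $\alpha'_{j,\theta,b}$ for each $(j,\theta,b)\in[W]\times\Theta\times B$. For $\sigma=(m,j,g)$ and $a\in A$, define

$$P_\sigma[a]=\{\alpha_{i,m,a}:i\in[W]\}\cup\{\alpha'_{j,\theta,b}:\theta\in\Theta,\ b\notin Q_m(\theta)\}.$$

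For $\tau=(\theta,i,g_0,g_1)$ and $b\in B$, define

$$N_\tau[b]=\{\alpha'_{j,\theta,b}:j\in[W]\}\cup\{\alpha_{i,m,a}:m\in[M],\ \pi_{d_m(\theta)}(a)\in Q_m(\theta)\}.$$

Finally let $P_\sigma=\bigcup_aP_\sigma[a]$ and $N_\tau=\bigcup_bN_\tau[b]$. For these $\sigma$ and $\tau$ we have

$$P_\sigma\cap N_\tau=\{\alpha_{i,m,a}:\pi_{d_m(\theta)}(a)\in Q_m(\theta)\}\cup\{\alpha'_{j,\theta,b}:b\notin Q_m(\theta)\}. \tag{3}$$

The numbers of types and of boards are constants.

**Lemma 2**

(i) *The sets $P_\sigma[a]$ and $N_\tau[b]$ have at most $2W$ elements.*

(ii) *If $\pi_{d(\sigma,\tau)}(a)=b$, then $P_\sigma[a]$ meets $N_\tau[b]$. In particular $P_\sigma\cap N_\tau\neq\emptyset$ for all $\sigma,\tau$.*

(iii) *At most one upper type is adjacent to each of three given distinct lower types.*

**Proof:** Part (i) follows from the choice of $W$.

Part (ii). If $b\in Q_m(\theta)$, both sets contain $\alpha_{i,m,a}$. Otherwise both contain $\alpha'_{j,\theta,b}$.

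Part (iii). By (2), distinct lower types with a common neighbor have distinct pairs $(m,j)$. Three of them therefore determine the three coefficients in (2), and these determine $\tau$. □

### 3.2 List Assignments

**Definition 5** A *source* is a pair $(\sigma,u)$, where $\sigma$ is a lower type and $u\in\{0,1\}^\ell$. A *star* $Z$ consists of an upper type $\tau$, a string $v\in\{0,1\}^\ell$, and a set of sources, called its *members*. The members must have distinct types, and every member $(\sigma,u)$ must have $\sigma$ adjacent to $\tau$ and $\nu_{d(\sigma,\tau)}(u)=v$.

**Definition 6** A *list assignment* $S$ gives a list $S(\sigma,u)\subseteq P_\sigma$ to each source and a list $S(Z)\subseteq N_\tau$ to each star $Z$ of type $\tau$, such that the list of a star meets the list of each of its members.

If $w\in L$, Lemma 2 provides a list assignment with lists of size at most $2W$. We need a converse that allows longer lists and bounds them only in expectation.

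**Lemma 3** *Suppose there is a random list assignment in which every list has expected size at most $\kappa W$. Then $\operatorname{val}(w)\ge1/(4\beta^2)$, and hence $w\in L$.*

**Proof:** Let $\omega=(S,i,j)$, where $S$ is the random list assignment and $i,j\in[W]$ are uniform, all three independent. Put

$$A_\omega(m,g,u)=\{a:\alpha_{i,m,a}\in S((m,j,g),u)\}.$$

The source in this formula does not depend on $i$. So for all $m,g,u$ this set has expected size at most $\kappa$, and

$$\Pr\big[\,|A_\omega(m,g,u)|>\beta\,\big]\le 1/8. \tag{4}$$

a) *A random star.* Make the following choices independently of $\omega$. Let $v=\nu_d(u)$ for a uniform pair $(u,d)$. Given $v$, draw $M$ independent pairs $(u_m,d_m)$, each uniform subject to $\nu_{d_m}(u_m)=v$. Draw independent uniform subsets $Q_1,\dots,Q_M$ of $B$ and independent uniform $g_0,g_1\in\mathbb F$.

Let $\theta=(d_m,Q_m)_m$ and $\tau=(\theta,i,g_0,g_1)$. Let $Z$ be the star with type $\tau$ and string $v$ that has the member $(\sigma,u_m)$ for every $m$ and every lower type $\sigma=(m,\cdot,\cdot)$ adjacent to $\tau$. Put

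$$Y^*=\{b:\alpha'_{j,\theta,b}\in S(Z)\}.$$

The star $Z$ is independent of $(S,j)$. Hence $\mathbb E|Y^*|\le\kappa$, and

$$\Pr\big[\,|Y^*|>\beta\,\big]\le1/8. \tag{5}$$

Let $\gamma_m$ be the field element for which $(m,j,\gamma_m)$ is adjacent to $\tau$, and let $\Pi_m=\pi_{d_m}(A_\omega(m,\gamma_m,u_m))$. Say that $m$ *refutes* a set $Y\subseteq B$ if $Y\subseteq Q_m$ and $\Pi_m\cap Q_m=\emptyset$. The list of $Z$ meets that of its member $((m,j,\gamma_m),u_m)$. So by (3), no $m$ refutes $Y^*$.

b) *Good pairs.* For fixed $\omega$, $v$ and $Y$, let $\phi(\omega,v,Y)$ be the probability that

$$|A_\omega(m,g,u)|\le\beta\quad\text{and}\quad\pi_d(A_\omega(m,g,u))\cap Y=\emptyset.$$

Here $m$, $g$ and $(u,d)$ are independent and uniform, subject to $\nu_d(u)=v$. Call $(\omega,v)$ *good* if $\phi(\omega,v,Y)<1/2$ for some $Y$ with $|Y|\le\beta$. We claim that $(\omega,v)$ is good with probability at least $3/4$.

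Condition on a pair $(\omega,v)$ that is not good. Given all the $u_m,d_m,Q_m$, the elements $\gamma_m$ are uniform and pairwise independent, by (2) and the choice of $g_0,g_1$. It follows that the $M$ tuples $(u_m,d_m,Q_m,\gamma_m)$ are pairwise independent. It also follows that, within one tuple, $(u_m,d_m)$, $Q_m$ and $\gamma_m$ are independent.

Fix $Y$ with $|Y|\le\beta$. If $\Pi_m$ has at most $\beta$ elements and misses $Y$, then $m$ refutes $Y$ with probability at least $4^{-\beta}$ over $Q_m$. So the number of $m$ that refute $Y$ has mean $\mu\ge\frac12M4^{-\beta}=2^{|B|+1}$. By pairwise independence its variance is at most $\mu$. By Chebyshev's inequality it is zero with probability at most $2^{-|B|-1}$.

Thus, with probability at least $1/2$, every $Y$ of size at most $\beta$ is refuted, and then $|Y^*|>\beta$. Together with (5) this proves the claim.

c) *Labelings.* For a good pair let $Y(\omega,v)$ be a set that shows it to be good. For other pairs let $Y(\omega,v)=\emptyset$. Take $m,g,u,d$ uniform and independent of $\omega$, and let $v=\nu_d(u)$. By b) and (4), with probability at least $\frac34\cdot\frac12-\frac18=\frac14$ we have

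$$|A_\omega(m,g,u)|\le\beta\quad\text{and}\quad\pi_d(A_\omega(m,g,u))\cap Y(\omega,v)\ne\emptyset.$$

Fix $\omega,m,g$ so that this holds for at least a quarter of the pairs $(u,d)$. Choose $a^*(u)$ from $A_\omega(m,g,u)$ and $b^*(v)$ from $Y(\omega,v)$, uniformly and independently, using any label when the set is empty. The expected fraction of pairs satisfying (1) is at least $1/(4\beta^2)$. □

## 4 Construction of Hard Datasets: Examples and Trees

There are exponentially many sources and stars, but we may use only polynomially many examples. We therefore give each source and each star an *address*, which is a setting of part of the attributes. An example will check only a constant number of address bits. At a correct address all rows, or all columns, of certain boards come into play, and these boards are expensive to evaluate. When few rows or few columns are in play, Lemma 1 makes them cheap.

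### 4.1 Addresses

Let $K$ be $|\Gamma|$ times the total number of types. Fix a constant $\eta\in(0,1)$ so small that

$$(6/\eta)^{\eta K}\le2. \tag{6}$$

For each address $y\in\{0,1\}^{n_0}$ we shall define a set of rows $R_\sigma(y)\subseteq[p]$ for every lower type $\sigma$, and a set of columns $C_\tau(y)\subseteq[p]$ for every upper type $\tau$. A type is *active* at $y$ if its set has more than $\eta p$ elements.

**Lemma 4** *From $w$ one can construct in polynomial time a number $n_0$, an even number $p\ge\max\{n_0,|\Gamma|\}$, and truth tables for all the conditions "$r\in R_\sigma(y)$" and "$r\in C_\tau(y)$". Each condition depends on a constant number of bits of $y$. The number $p$ is polynomial in $|w|$ and may be taken above any prescribed constant. Moreover:*

(i) *As $y$ increases, $R_\sigma(y)$ can only grow and $C_\tau(y)$ can only shrink.*

(ii) *Each source of type $\sigma$ has an address $y$ with $R_\sigma(y)=[p]$. Each star of type $\tau$ has an address $y'$ with $C_\tau(y')=[p]$, which lies above the addresses of its members.*

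(iii) *Whenever $\sigma$ and some upper type are active at $y$, a string $u_\sigma(y)\in\{0,1\}^\ell$ is defined. If $y\le y'$ and both strings are defined, then $u_\sigma(y)=u_\sigma(y')$.*

(iv) *If $\tau$ is active at $y$, then all lower types $\sigma$ active at $y$ are adjacent to $\tau$, and they all give the same string $v_\tau(y)=\nu_{d(\sigma,\tau)}(u_\sigma(y))$.*

**Proof:** Let $\delta=\delta_0/5$. Encode $u$ by

$$\xi(u)=\big(E(u),E(\nu_1(u)),\dots,E(\nu_\Delta(u))\big).$$

This string has *fields* $0,\dots,\Delta$, each of length $k$. Since $E$ is linear, we can construct in polynomial time a circuit that accepts exactly the strings $\xi(u)$. Apply Fact 2 to it with $\delta'=\delta/(\Delta+1)$. For each $u$ fix a string $\zeta(u)$ such that $(\xi(u),\zeta(u))$ satisfies all constraints. We call the positions of $(\xi,\zeta)$ *places*.

For every lower type $\sigma$ the address has one bit, called the *flag* of $\sigma$, and two bits for each place. When set to 1, these two bits say that $\sigma$ *offers* the value 0, respectively the value 1, at that place. So $\sigma$ may offer neither value, one value, or both.

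A *seed* is a pair consisting of a constraint and an index $e\in[k]$. Its places are those read by the constraint, together with place $e$ of every field. A lower type $\sigma$ *passes* the seed if its flag is 1 and one can select an offered value at each place of the seed so as to satisfy the constraint. An upper type $\tau$ *passes* the seed if the following three conditions hold.

1. Every lower type that is not adjacent to $\tau$ has flag 0.
2. No lower type offers both values at a place of the seed.
3. There are no $\sigma,\sigma'$ adjacent to $\tau$ such that $\sigma$ offers 0 at place $e$ of field $d(\sigma,\tau)$, while $\sigma'$ offers 1 at place $e$ of field $d(\sigma',\tau)$.

Choose a constant $t$ with $(1-\delta)^t\le\eta$. Let $[p]$ enumerate the $t$-tuples of seeds, each repeated equally often, so that $p$ is even and large enough. Put $r$ in $R_\sigma(y)$ if $\sigma$ passes all seeds of tuple $r$, and define $C_\tau(y)$ in the same way. Each of these conditions reads a constant number of bits, and (i) is clear. A type that passes a fraction $f$ of the seeds has a set of size $f^tp$. Hence *an active type fails less than a fraction $\delta$ of the seeds.*

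Part (ii). In the address of $(\sigma,u)$, the flag of $\sigma$ is 1, the type $\sigma$ offers exactly the bits of $(\xi(u),\zeta(u))$, and all other bits are 0. The address of a star is the coordinatewise maximum of the addresses of its members. Conditions 1–3 hold there for every seed, by Definition 5.

Part (iii). Say that $\sigma$ *shows* $u$ at $y$ if, in every field, it offers the bit of $\xi(u)$ at all but at most $2\delta k$ places. This property persists when $y$ increases. So it suffices to prove that, if $\sigma$ and some $\tau$ are active at $y$, then $\sigma$ shows exactly one string. That string will be $u_\sigma(y)$.

Form $(\xi,\zeta)$ by taking at each place a value offered by $\sigma$, or 0 if there is none. Both $\sigma$ and $\tau$ pass more than a fraction $1-2\delta>1/2$ of the seeds simultaneously. At the places of such a seed exactly one value is offered, so $(\xi,\zeta)$ satisfies its constraint. By Fact 2, $\xi$ differs from some $\xi(u)$ in at most $\delta k$ places. Since $\sigma$ is active, each field has fewer than $\delta k$ places where nothing is offered. Thus $\sigma$ shows $u$.

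If $\sigma$ also showed $u'\neq u$, it would offer both values at $(\delta_0-4\delta)k=\delta k$ or more places of field 0. By condition 2, $\tau$ would not be active.

Part (iv). An active lower type has flag 1, so adjacency follows from condition 1. Suppose two active lower types gave different strings. Their codewords differ in at least $\delta_0k$ positions, so condition 3 would fail for at least $(\delta_0-4\delta)k=\delta k$ indices $e$. Again $\tau$ would not be active. □

### 4.2 The Dataset

The attributes are the $n_0$ bits of $y$ and, for each board $\alpha\in\Gamma$, a Boolean $p\times p$ matrix $z^\alpha$. Define two monotone Boolean functions:

- $F(y,z)=1$ iff, for some lower type $\sigma$, every board in $P_\sigma$ has a row of ones with index in $R_\sigma(y)$.
- $G(y,z)=0$ iff, for some upper type $\tau$, every board in $N_\tau$ has a column of zeros with index in $C_\tau(y)$.

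The sets $P_\sigma$ and $N_\tau$ always share a board, and no matrix has both a row of ones and a column of zeros. Hence $F\le G$.

**Definition 7** The dataset $\mathcal D_w$ consists of the minimal points with $F=1$, in class 1, and the maximal points with $G=0$, in class 0.

This dataset is monotone, and its monotone extensions are the monotone functions $h$ with $F\le h\le G$. In the notation of [19], $F=\lambda_{\min}$ and $G=\lambda_{\max}$.

A minimal point of $F$ is determined by $\sigma$, one row for each board in $P_\sigma$, and the constantly many address bits on which the conditions for these rows depend. All its other bits are 0. So there are $O(p^{|\Gamma|})$ candidates, and the same holds for $G$. Thus $\mathcal D_w$ can be listed in polynomial time, and $\|\mathcal D_w\|=O(p^{|\Gamma|+2})$. We put

$$s=2^{10Wp},$$

and take $p$ above a constant that ensures $s\ge\|\mathcal D_w\|$.

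### 4.3 From a Labeling to a Small Tree

**Lemma 5** *If $w\in L$, then $\operatorname{mt}(\mathcal D_w)\le s$.*

**Proof:** Let $a^*,b^*$ satisfy (1) for all $(u,d)$. Write $\varphi_\alpha=\operatorname{st}_{[p],[p]}(z^\alpha)$, and define

$$F_\sigma(y,z)=\bigwedge_{\alpha\in P_\sigma}\operatorname{st}_{R_\sigma(y),[p]}(z^\alpha),\qquad G_\tau(y,z)=\bigvee_{\alpha\in N_\tau}\operatorname{st}_{[p],C_\tau(y)}(z^\alpha).$$

By Lemmas 1 and 4(i) these functions are monotone in $(y,z)$, with $F\le\bigvee_\sigma F_\sigma$ and $\bigwedge_\tau G_\tau\le G$. By Lemmas 1 and 2(ii), for all $\sigma$ and $\tau$,

$$F_\sigma\le\bigwedge_{\alpha\in P_\sigma}\varphi_\alpha\le\bigvee_{\alpha\in N_\tau}\varphi_\alpha\le G_\tau. \tag{7}$$

a) *A function for the active types.* At an address $y$ where $\sigma$ and $\tau$ are both active, put

$$H_\sigma=\bigwedge_{\alpha\in P_\sigma[a^*(u_\sigma(y))]}\varphi_\alpha,\qquad H^\tau=\bigvee_{\alpha\in N_\tau[b^*(v_\tau(y))]}\varphi_\alpha.$$

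The two index sets meet, by (1), Lemma 4(iv) and Lemma 2(ii). So at this address

$$F_\sigma\le H_\sigma\le H^\tau\le G_\tau. \tag{8}$$

Define $H(y,z)$ according to the types active at $y$.

1. If no lower type is active, $H=0$.
2. If some lower type is active and no upper type is, $H=1$.
3. If one or two lower types and some upper type are active, $H=\bigvee_{\sigma\text{ active}}H_\sigma$.
4. If at least three lower types and an upper type $\tau$ are active, $H=H^\tau$.

In case 4 the type $\tau$ is unique, by Lemmas 4(iv) and 2(iii). Using (8) in the last two cases, we have at every address

$$F_\sigma\le H\ \text{ for active }\sigma,\qquad H\le G_\tau\ \text{ for active }\tau. \tag{9}$$

b) *$H$ is monotone.* It is clearly monotone in $z$. Let $y\le y'$. Lower types active at $y$ are active at $y'$, and upper types active at $y'$ are active at $y$. If $y$ is in case 1 or $y'$ is in case 2, there is nothing to prove.

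Otherwise some lower type and some upper type $\tau$ are active at both addresses. By Lemma 4(iii) and (iv), $H^\tau$ is the same function of $z$ at both, and so is $H_\sigma$ for every $\sigma$ active at $y$. Three possibilities remain. If both addresses are in case 3, the disjunction can only gain terms. If $y$ is in case 3 and $y'$ in case 4, then (8) applies. If both are in case 4, then $H=H^\tau$ at both. So $H(y,z)\le H(y',z)$.

c) *The extension.* Let

$$h=\Big(H\vee\bigvee_\sigma F_\sigma\Big)\wedge\bigwedge_\tau G_\tau,$$

where $\sigma$ and $\tau$ range over all types. This function is monotone, and $F\le h\le G$ by (7). So it is a monotone extension of $\mathcal D_w$.

d) *The tree.* First read the whole address, which gives $2^{n_0}\le2^p$ branches. With $y$ fixed, (7) and (9) allow us to omit $F_\sigma$ and $G_\tau$ for all active types without changing $h$.

The function $H$ uses at most $4W$ of the $\varphi_\alpha$, by Lemma 2(i). Each has a tree with at most $4^p$ leaves, so together they contribute a factor of at most $2^{8Wp}$.

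The inactive types use at most $K$ staircases. Each has at most $\eta p$ rows or at most $\eta p$ columns, and so has a tree with at most

$$\binom{p+\lfloor\eta p\rfloor}{\lfloor\eta p\rfloor}\le(6/\eta)^{\eta p}$$

leaves. By (6) they contribute a factor of at most $2^p$. The total is at most $2^{(8W+2)p}\le s$. □

### 4.4 From a Small Tree to a Labeling

We must now deal with an arbitrary monotone tree, which need not read the address first or use staircases. We hide one bit in each board and show that a small tree finds few of these bits. Replacing a bit by a gadget that is costly to read is the idea behind lifting theorems [22], and it is used for tree size in [1, 14].

Independently for each board $\alpha$, draw a uniform row index $I_\alpha$, a uniform column index $J_\alpha$, and a uniform Boolean matrix. Row $I_\alpha$ and column $J_\alpha$ form the *cross* of the board, and their common entry is its *pivot*. For $X\subseteq\Gamma$, obtain $z[X]$ by overwriting each cross as follows:

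- the pivot of $\alpha$ is 1 if $\alpha\in X$, and 0 otherwise;
- the other entries of row $I_\alpha$ are 1;
- the other entries of column $J_\alpha$ are 0.

The same random choices serve for all $X$, so $z[X]$ increases with $X$. Each board in $X$ has a row of ones, and each board outside $X$ has a column of zeros.

**Lemma 6** *Fix a decision tree with $T$ leaves, an address $y$ and a set $X\subseteq\Gamma$. The expected number of pivots tested on the path of $(y,z[X])$ is at most $4(\log T+|\Gamma|)/p$.*

**Proof:** Let $b_\alpha$ be the number of entries of board $\alpha$ outside its cross that are tested on the path. Given all crosses, these entries are fair coins. So a reachable leaf whose path tests $b$ such entries in total is reached with probability $2^{-b}$. The conditional expectation of $\sum_\alpha b_\alpha$ is therefore the entropy of the leaf reached, and

$$\mathbb E\sum_\alpha b_\alpha\le\log T. \tag{10}$$

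Now fix $\alpha$ and condition on all random choices except $I_\alpha$ and $J_\alpha$. Run the tree on the input in which the cross of $\alpha$ has not been overwritten. Let $e_1,\dots,e_N$ be the entries of $\alpha$ that it tests, in order. This sequence does not depend on $(I_\alpha,J_\alpha)$, so each $e_r$ lies on the cross with probability at most $2/p$.

Let $\rho$ be the first $r$ for which $e_r$ lies on the cross, with $\rho=\infty$ if there is none. The true run agrees with this run until $e_\rho$ is tested. Hence it tests the pivot only if $\rho<\infty$, and $b_\alpha+1\ge\min(\rho,N)$. With $N'=\min(N,p/2)$ we have $\Pr[\rho<\infty]\le2N'/p$, and

$$\mathbb E\min(\rho,N)\ge\sum_{r=1}^{N'}\Pr[\rho\ge r]\ge\sum_{r=1}^{N'}\Big(1-\frac{2(r-1)}p\Big)\ge\frac{N'}2.$$

So the pivot of $\alpha$ is tested with probability at most $4\,\mathbb E[b_\alpha+1]/p$. Remove the conditioning, sum over $\alpha$, and use (10). □

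**Lemma 7** *If $\operatorname{mt}(\mathcal D_w)\le s^c$, then $w\in L$.*

**Proof:** Take a monotone tree for $\mathcal D_w$ with at most $s^c$ leaves, and let $h$ be its function. Make the random choices above once.

Consider a source $(\sigma,u)$ with address $y$. Since $R_\sigma(y)=[p]$, we have $h(y,z[P_\sigma])\ge F(y,z[P_\sigma])=1$. Let $S(\sigma,u)$ consist of the boards in $P_\sigma$ whose pivots are tested on this input. Changing untested pivots does not change the path, so

$$h\big(y,z[S(\sigma,u)]\big)=1. \tag{11}$$

Consider a star $Z$ of type $\tau$ with address $y'$. Since $C_\tau(y')=[p]$, we have $h(y',z[\Gamma\setminus N_\tau])=0$. Let $S(Z)$ consist of the boards in $N_\tau$ whose pivots are tested on this input. In the same way,

$$h\big(y',z[\Gamma\setminus S(Z)]\big)=0. \tag{12}$$

If the source is a member of $Z$, then $y\le y'$. Were the two lists disjoint, the point in (11) would lie below the point in (12), contrary to the monotonicity of $h$. So $S$ is a list assignment for every outcome of the random choices.

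By Lemma 6 each list has expected size at most

$$4(10cWp+|\Gamma|)/p\le40cW+4\le\kappa W.$$

Lemma 3 now gives $w\in L$. □

We have reached the main theorem.

**Theorem 1** *For every $L\in\mathrm{NEXP}$ and every integer $c\ge1$, there is a polynomial-time algorithm with the following property. It maps a word $w$ to an explicitly listed monotone dataset $\mathcal D_w$, with Boolean attributes and two classes, and to an integer $s\ge\|\mathcal D_w\|$ in binary, such that*

(i) *if $w\in L$, then $\operatorname{mt}(\mathcal D_w)\le s$;*

(ii) *if $w\notin L$, then $\operatorname{mt}(\mathcal D_w)>s^c$.*

**Proof:** Section 4.2 constructs $\mathcal D_w$ and $s$. Part (i) is Lemma 5 and part (ii) is Lemma 7. □

## 5 Consequences for the Induction of Monotone Trees

### 5.1 Computing the Optimum

**Theorem 2** *Given a monotone dataset with finite linearly ordered attributes and classes, and an integer $s$ in binary, it is NEXP-complete to decide whether the dataset has a monotone binary tree with at most $s$ leaves. This remains true for Boolean attributes and two classes.*

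**Proof:** Hardness follows from Theorem 1. For membership, guess a tree with at most $s$ leaves and check it on the examples. Its leaves are intervals $[a,b]$ of the input space. The tree is monotone iff there are no leaves $[a,b]$ and $[a',b']$ with $a\le b'$ such that the first has the higher class (see [20]). All this takes time polynomial in $s$ and in the input length. □

**Corollary 1** *The problem of Theorem 2 is not in NP. Moreover, for every integer $c\ge1$ there is a $\gamma>0$ such that no deterministic algorithm running in time $2^{O(\|\mathcal D\|^\gamma)}$ always returns a number between $\operatorname{mt}(\mathcal D)$ and $(\|\mathcal D\|\operatorname{mt}(\mathcal D))^c$.*

**Proof:** The first assertion holds because $\mathrm{NP}\ne\mathrm{NEXP}$, by the nondeterministic time hierarchy theorem [2]. For the second, the deterministic hierarchy theorem gives an $L\in\mathrm{EXP}$ that cannot be decided in time $2^{O(|w|)}$. Apply Theorem 1 with exponent $2c$, and choose $\gamma$ such that $\|\mathcal D_w\|^\gamma=O(|w|)$. The number returned for $\mathcal D_w$ would be at most $s^{2c}$ exactly when $w\in L$. This would decide $L$ in time $2^{O(|w|)}$. □

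**Remark 5.1** Both monotonicity and the free choice of the extension matter here. Without monotonicity $|D|$ leaves always suffice, so the problem is in NP. If the extension is prescribed to be $\lambda_{\min}$ or $\lambda_{\max}$, then for Boolean attributes a recursion over subcubes finds the least number of leaves in polynomial space.

### 5.2 Local and Global Algorithms

**Definition 8** A deterministic induction algorithm is *polynomially competitive* if, for some constant $c$, it returns for every Boolean two-class monotone dataset $\mathcal D$ a monotone tree for $\mathcal D$ with at most $(\|\mathcal D\|\operatorname{mt}(\mathcal D))^c$ leaves.

**Definition 9** A deterministic induction algorithm is *local* if each node carries a record of length polynomial in $\|\mathcal D\|$, the root carrying $\mathcal D$. The decision to stop, the label or split, and the records of the children must be computable in polynomial space from $\mathcal D$ and the record of the node.

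The local algorithms of [19] satisfy Definition 9 for every splitting rule computable in polynomial space. Indeed, projection does not enlarge a dataset, and their update rule adds at most two points at each of at most $n$ levels. The global algorithms of [19] run in time $2^{\operatorname{poly}(\|\mathcal D\|)}$ whenever their splitting rule does, since there are at most $2^n$ leaves and at most $2^n$ points in the shared dataset.

**Corollary 2**

(i) *Unless $\mathrm{PSPACE}=\mathrm{NEXP}$, no local algorithm is polynomially competitive.*

(ii) *Unless $\mathrm{EXP}=\mathrm{NEXP}$, no deterministic algorithm running in time $2^{\operatorname{poly}(\|\mathcal D\|)}$ is polynomially competitive.*

**Proof:** Suppose an algorithm is polynomially competitive with constant $c$. Let $L\in\mathrm{NEXP}$ and apply Theorem 1 with exponent $2c$. The tree built for $\mathcal D_w$ has at most $s^{2c}$ leaves exactly when $w\in L$. In case (i) we can count its leaves in polynomial space by depth-first traversal, as its depth is at most $n$. In case (ii) we can build it and count them in exponential time. □

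### 5.3 Repairing a Non-monotone Tree

Remark 4.1 of [19] proposes to start from an ordinary tree that fits the data and to make it monotone by further splitting. Call a monotone tree for $\mathcal D$ a *repair* of a given tree if it arises by replacing the leaves of that tree by subtrees.

**Corollary 3** *For every integer $c\ge1$ the following is NEXP-hard. Given a monotone dataset, a tree with two leaves that classifies it correctly, and $s$ in binary, distinguish the case that the tree has a repair with at most $s$ leaves from the case that every monotone tree for the dataset has more than $s^c$ leaves.*

**Proof:** Take $(\mathcal D,s_0)$ from Theorem 1 with exponent $2c$. Form $\mathcal D'$ by adding an attribute $x_0$ that is 0 on the examples of class 1, and 1 on the examples of class 0. Then $\mathcal D'$ is monotone, and the single test of $x_0$ classifies it correctly.

Placing an optimal tree for $\mathcal D$ under both outcomes of this test gives a repair with $2\operatorname{mt}(\mathcal D)$ leaves. Conversely, let $h$ be a monotone extension of $\mathcal D'$. Then $h(0,x)=1$ for each example $x$ of class 1, and $h(0,x)\le h(1,x)=0$ for each example of class 0. So $h(0,\cdot)$ extends $\mathcal D$, and $\operatorname{mt}(\mathcal D')\ge\operatorname{mt}(\mathcal D)$. Take $s=2s_0$ and note that $s_0^{2c}\ge s^c$. □

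## 6 Conclusion and further remarks

With the size bound in binary, deciding whether a dataset has a monotone decision tree of a given size is NEXP-complete, and the hardness survives every polynomial gap. The algorithms of [19] always find a correct tree. Unless EXP = NEXP, no deterministic exponential-time choice of their splitting and update rules can also guarantee a tree of size polynomial in the optimum.

These are worst-case results. The hard datasets have an unbounded number of attributes, and the degree of the reduction grows very quickly with $c$. Their optimal trees are exponentially large, which cannot be avoided: for a bound $s$ written in unary the problem is in NP.

Two questions remain. Our proof counts leaves and does not cover the depth of a tree, since a staircase with few rows is small but may be deep. It would also be interesting to know how fast the exponent $c$ may grow with the length of the dataset before the problem ceases to be NEXP-hard.
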